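# Estimating the Dimension of a Regression Whose Directions Cannot Be Found

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the dimension $d\le D$ of a regression can be estimated from $n$ observations on $p$ predictors, when the nonzero eigenvalues of the inverse moment matrix of Ye and Yang are at least $\lambda$. There is a fixed number $H$ of slices, each of expected size at least $p$. The immaterial predictors are normal and independent of the rest, a fourth moment bound holds, $D\to\infty$ with $D=o(\sqrt p)$, and $s=\lambda(n-p)/p$ is bounded by a constant less than one. In this range there are regressions for which no affine equivariant method finds even one direction. Nevertheless, $d$ can be estimated with error $o(D)$ if and only if $s\log^2D\to\infty$. For $1\ll\log(1/\varepsilon)\ll\log D$, the sample size at which affine invariant estimators reach error $\varepsilon D$ is given by
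$$n-p\sim\frac{\pi^2}{16}\sqrt{H-1}\;\frac p\lambda\Big(\frac{\log(1/\varepsilon)}{\log D}\Big)^2 .$$
For two slices and fixed $s$, their minimax error is $D^{1-(4/\pi)\arctan\sqrt s+o(1)}$. The restriction to invariant estimators is unnecessary when $p=o(n)$. One estimator, built from the slice covariance matrices, attains all these limits.

## 1. Introduction

Dimension reduction in the regression of a response $y$ on a $p$-vector $\mathbf x$ works with the standardized predictor $\mathbf z=\Sigma_{\mathbf x}^{-1/2}(\mathbf x-\mu_{\mathbf x})$. It seeks a $p\times d$ matrix $\gamma$ with as few columns as possible such that
$$y\perp\!\!\!\perp\mathbf z\mid\gamma'\mathbf z .$$
The number $d$ is the dimension of the regression.

Sliced inverse regression (Li, 1991) and sliced average variance estimation (Cook and Weisberg, 1991) estimate $\gamma$ from inverse moments. Ye and Yang (2008) introduced the candidate matrix
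$$M_{\mathbf{zz}'|y}=\mathrm E\big([\mathrm E(\mathbf{zz}'|y)-I]^2\big),$$
and showed that, together with $M_{\rm SIR}$, it spans everything that the first two inverse moments contain. They kept its form simple in order to obtain more powerful tests for $d$. This raises the question of how weak the directions may be before $d$ is out of reach of every method.

Sequential tests find $d$ by establishing one direction after another. When $p$ is large, a direction must pass a threshold before it can be located. For fixed $d$, a known link and standard normal predictors, Krzakala, Mergny and Piccolo (2026) determined the optimal threshold for matrix-weighted spectral methods, proving a conjecture of Defilippis et al. (2025). For a single direction, the eigenvalue of $M_{\mathbf{zz}'|y}$ must exceed $p/n$ (Mondelli and Montanari, 2019). Huang, Tian and Lin (2023) showed, for sliced inverse regression, that eigenvalues tend to be small when $d$ is large. Many weak directions are thus a natural case to consider.

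Below such a threshold, the whole spectrum of a spiked matrix still carries some information (Onatski, Moreira and Hallin, 2014; Dobriban, 2017; Johnstone and Onatski, 2020). Jung, Chung and Lee (2023) used it to estimate the number of spikes when their common strength is known. With unknown strengths, several weaker directions can imitate a few stronger ones. To our knowledge, the attainable accuracy has not been determined in that situation.

This article shows that, under the conditions of Section 2, counting the directions is cheaper than finding them by a factor of order $\log^2D$ in $n-p$. For affine invariant estimators we obtain the sharp constant for every fixed number of slices, and the exact error exponent for two slices. For three or more slices and a fixed signal strength, our upper and lower exponents are close but not equal.

Several ideas come from elsewhere. The logarithmic gain parallels support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). Kong and Valiant (2017) estimated a spectrum without estimating eigenvectors. The use of complex analysis and duality to construct least favorable priors follows Polyanskiy, Suresh and Wu (2017). The weights in our determinant are modeled on those of Defilippis et al. (2025) and on the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014).

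Section 2 gives the setting. Section 3 estimates the characteristic polynomial of the candidate matrix. Section 4 derives the estimator, a test and the lower bounds. Section 5 gives an example in which no direction can be found. A discussion and the proofs close the article.

## 2. Dimension Reduction Context

### 2.1 Model and Candidate Matrix

Let $\tilde y\in\{1,\dots,H\}$ be the slice containing $y$. The number $H\ge2$ and the probabilities $f_h=P(\tilde y=h)>0$ are fixed. Put $g=H-1$. The data are $n$ independent copies of $(y,\mathbf x)$.

Let $\gamma$ be an orthonormal basis of the central dimension reduction subspace (CDRS), let $(\gamma,\gamma_0)$ be orthogonal, and put $\mathbf u=\gamma'\mathbf z$. We assume:

1. $\gamma_0'\mathbf z$ is standard normal and independent of $(y,\mathbf u)$.
2. $\mathbf u$ has a density, and $\mathrm E|\mathbf u|^4\le K_0d^2$ for a fixed $K_0\ge12$.

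The first condition implies the linearity and constant covariance conditions. It holds for normal predictors, and for predictors that are normal given a categorical response (Cook and Forzani, 2009). The link, the law of $\mathbf u$, $\mu_{\mathbf x}$ and $\Sigma_{\mathbf x}$ are unknown.

With inverse moments taken within slices, set
$$M=M_{\rm SIR}+M_{\mathbf{zz}'|y}=\sum_hf_h\,\mathrm E(\mathbf z|\tilde y=h)\mathrm E(\mathbf z|\tilde y=h)'+\sum_hf_h[\mathrm E(\mathbf{zz}'|\tilde y=h)-I]^2 .$$
This is twice the equally weighted matrix of Ye and Yang. Since $M_{\rm SIR}$ has rank at most $g$, its weight will play no role.

Let $\mathcal P(D,\lambda)$ be the class of regressions satisfying conditions 1 and 2 for which $d\le D$ and the $d$ largest eigenvalues of $M$ are at least $\lambda$. We impose no upper bound on these eigenvalues.

### 2.2 Minimax Error

The quantities $p$, $D$ and $\lambda>0$ may depend on $n$. Throughout the article,
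$$p\le n\min_hf_h,\qquad D\to\infty,\qquad D^2/p\to0,\qquad s:=\frac{\lambda(n-p)}p\le s_0<1. \tag{1}$$
Both $p\asymp n$ and $p=o(n)$ are allowed.

Let $\mathcal R_n^*$ be the infimum of the numbers $r$ for which some estimator satisfies
$$\sup_{\mathcal P(D,\lambda)}P(|\hat d-d|>r)\le1/4 .$$
Let $\mathcal R_n\ge\mathcal R_n^*$ be the same quantity for estimators that are invariant under nonsingular affine transformations of $\mathbf x$, as the usual inverse moment procedures are. In both definitions the estimator may use all the data.

The answer is expressed through the increasing concave function
$$\beta(\mu)=\frac4\pi\arctan\sqrt\mu,\qquad0\le\mu\le1 .$$

## 3. A Determinant for the Candidate Matrix $M_{\mathbf{zz}'|y}$

Let $n_h$ be the slice sizes, and put
$$N_h=n_h-1,\quad N=n-H,\quad\hat f_h=N_h/N,\quad c=p/N,\quad\kappa=(1-c)/c .$$
Let $S_h$ be the matrix of centered sums of squares and products of $\mathbf x$ in slice $h$, and let $S=\sum_hS_h$. Choose contrasts $\varphi_h\in\mathbb R^g$ with $\sum\hat f_h\varphi_h=0$ and $\sum\hat f_h\varphi_h\varphi_h'=I$.

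Let $\tilde\Sigma_h$ be the slice sample covariance matrices of the unobserved $\mathbf u$, standardized so that $\sum\hat f_h\tilde\Sigma_h=I_d$. Define
$$X_a=\sqrt\kappa\sum_h\hat f_h\varphi_{ha}\tilde\Sigma_h,\qquad\tilde M=\sum_{a=1}^gX_a^2=\kappa\sum_h\hat f_h(\tilde\Sigma_h-I)^2 .$$
The $d\times d$ matrix $\tilde M$ is a rescaled version of $M_{\mathbf{zz}'|y}$ that could be computed if $\gamma$ were known.

**Lemma 1.** *For $\eta\in(0,1)$ there is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P(D,\lambda)$, at most $C/s$ eigenvalues of $\tilde M$ are below $(1-\eta)s$.*

The sum of squares form of the candidate matrix allows a linearization. Let $e_0,\dots,e_g$ be the standard basis of $\mathbb R^H$, and put $B_a=e_0e_a'+e_ae_0'$. Then
$$\det\Big(I-\zeta\sum_aB_a\otimes X_a\Big)=\det(I-\zeta^2\tilde M). \tag{2}$$
For $\zeta$ in the quarter disc $\mathbb Q=\{0<|\zeta|<g^{-1/4},\ 0<\arg\zeta<\pi/2\}$, define
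$$A_h=\frac\zeta{\sqrt\kappa}\sum_a\varphi_{ha}B_a,\qquad T_h=(I+A_h)^{-1}-(1-c)I,$$
$$\ell(\zeta)=\log\Big|\det\sum_hT_h\otimes S_h\Big|-H\log\det S .$$
This statistic is affine invariant. Let $\ell_0(\zeta)$ be its median for standard normal predictors independent of $y$, with the same slice sizes. The function $\ell_0$ involves no unknown parameter.

**Proposition 1.** *For each compact $\mathcal Z\subset\mathbb Q$, uniformly over $\mathcal P(D,0)$,*
$$\sup_{\zeta\in\mathcal Z}\Big|\ell(\zeta)-\ell_0(\zeta)-\log|\det(I-\zeta^2\tilde M)|\Big|=O_P(1).$$

The target is a sum of $d$ terms, but the error does not grow with $d$. No condition on the strength of the directions is needed.

## 4. Estimating the Dimension

### 4.1 A Counting Function

We combine the functions $m\mapsto\log|1-\zeta^2m|$, which vanish at $m=0$, into one that is nearly $1$ for all $m\ge s$.

Fix $\delta\in(0,1)$, and put $\eta=\delta/6$ and $\mu=(1-\eta)^2s/\sqrt g$. Let $\omega$ be the harmonic measure of the two arcs
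$$\Gamma=\{|w|=1:\ \eta\le|\arg w|\le\pi-\eta\}$$
in the unit disc slit along $[\mu,1)$. Let $\chi$ be holomorphic in the slit disc, with $\operatorname{Re}\chi=\omega$ and $\chi(0)$ real. For $L\ge1$ define
$$\psi(w)=(1-w)\frac{\cosh L\chi(w)}{\cosh L\chi(0)},\qquad\Phi_L(m)=\frac1{2\pi i}\int_\Gamma\psi(w)\Big(\frac1w-\frac1{w-(1-\eta)m/\sqrt g}\Big)dw .$$
Finally, put
$$b=(1-\delta)\,\beta(s/\sqrt g).$$

**Lemma 2.** *There are a compact $\mathcal Z\subset\mathbb Q$ and a constant $C$, depending only on $\delta$ and $H$, and real measures $\nu_L$ on $\mathcal Z$ such that*
$$\Phi_L(m)=\int\log|1-\zeta^2m|\,d\nu_L(\zeta)\quad(m\ge0),\qquad\|\nu_L\|\le Ce^{(1-b)L}.$$
*Moreover, $|\Phi_L(m)-1|\le Ce^{-bL}$ for $m\ge(1-\eta)s$, and*
$$-Ce^{(\beta(s_0)-b)L}\le\Phi_L(m)-1\le Ce^{-bL}\qquad\text{for all }m\ge0 .$$

The proof constructs $\nu_L$ explicitly from $\psi$.

### 4.2 Algorithm

Slice the data and form $S_1,\dots,S_H$. Choose the resolution $\lambda$, which determines $s$, and a level $L$. Then compute
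$$\hat d_L=\int[\ell(\zeta)-\ell_0(\zeta)]\,d\nu_L(\zeta).$$
If $D$ is known, take $L=\log D$. Otherwise take the smallest positive integer $\hat L$ such that $|\hat d_j|\le e^j$ for all integers $j\in[\hat L,\log p]$. No eigenvector is computed.

### 4.3 Error Bound and a Test

**Theorem 1.** *Assume (1), and fix $\delta,\alpha\in(0,1)$. There is a constant $C$ such that the following hold for all large $n$.*

*(a) For every regression in $\mathcal P(D,0)$, with probability at least $1-\alpha$,*
$$\hat d_L-d\le Ce^{-bL}(d+e^L)\qquad\text{for all }L\ge1 .$$

*(b) For every regression in $\mathcal P(D,\lambda)$, with probability at least $1-\alpha$,*
$$|\hat d_L-d|\le Ce^{-bL}(d+e^L)\qquad\text{for all }L\ge s^{-1/2}.$$

*(c) $\mathcal R_n\le CD^{1-(1-\delta)\beta(s/\sqrt g)}$.*

Part (a) gives a test of $d\le d_0$ for $3\le d_0\le D$: reject when $\hat d_{\log d_0}>d_0+2Cd_0^{1-b}$. Its level is at most $\alpha$, with no eigenvalue condition under the null hypothesis. By part (b), if $s\log^2d_0\to\infty$, its power is eventually at least $1-\alpha$ against every member of $\mathcal P(D,\lambda)$ with $d\ge d_0+5Cd_0^{1-b}$.

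**Corollary 1.** *Along any sequence in $\mathcal P(D,\lambda)$ with $d\to\infty$ and $s\log^2d\to\infty$, we have $\hat d_{\hat L}=d+O_P(d^{1-b})$. In particular, $\hat d_{\hat L}/d\to1$ in probability.*

### 4.4 Optimality

Put $R(s)=1$ if $g=1$. For $g\ge2$ put
$$a_1=s,\qquad a_2=\frac{s^2}{(g-1)(1-s)},\qquad R(s)^2=\max\{1,\ g(1-a_1),\ g(1-a_2)\}.$$
Then $1\le R(s)\le\sqrt g$, and $R(s)\to\sqrt g$ as $s\to0$.

**Theorem 2.** *Assume (1), and fix $\delta>0$. There is $c_1>0$ such that, for all large $n$,*
$$\mathcal R_n\ge c_1D^{1-(1+\delta)\beta(s/R(s))}.$$
*If $p/n\to0$, the same bound holds for $\mathcal R_n^*$. In any case, $\mathcal R_n^*\ge c_1D^{1-\sqrt s/c_1}$ whenever $s\le c_1$.*

Together the two theorems give our main conclusions.

**Corollary 2.** *Assume (1).*

*(a) Each of $\mathcal R_n=o(D)$ and $\mathcal R_n^*=o(D)$ holds if and only if $s\log^2D\to\infty$.*

*(b) Let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log D)$, and put*
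$$n_*=\frac{\pi^2}{16}\sqrt{H-1}\;\frac p\lambda\Big(\frac{\log(1/\varepsilon)}{\log D}\Big)^2 .$$
*If $\liminf(n-p)/n_*>1$, then eventually $\mathcal R_n<\varepsilon D$. If $\limsup(n-p)/n_*<1$, then eventually $\mathcal R_n>\varepsilon D$.*

*(c) If $H=2$ and $s\to s_*\in(0,1)$, then $\mathcal R_n=D^{1-(4/\pi)\arctan\sqrt{s_*}+o(1)}$.*

*When $p/n\to0$, parts (b) and (c) also hold for $\mathcal R_n^*$.*

## 5. An Example

Let $y=\tilde y$, and take numbers $v_h$ with $\sum f_hv_h=0$ and $\sum f_hv_h^2=1$. Given $y=h$, let
$$\mathbf u\sim N_D\big(0,(1+\sqrt\lambda\,v_h)I\big).$$
Condition (1) makes these variances positive. Here $d=D$, and all nonzero eigenvalues of $M$ equal $\lambda$.

**Proposition 2.** *In this regression, let $\hat\theta$ be any affine equivariant estimator of a direction. The sample multiple correlation of $\hat\theta'\mathbf x$ with the whole vector $\mathbf u$ tends to zero in probability.*

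Yet by Corollary 1, the number of directions is estimated with vanishing relative error as soon as $s\log^2D\to\infty$.

Table 1 evaluates the exponents in Theorems 1 and 2.

**Table 1.** Limiting lower and upper bounds on $\log\mathcal R_n/\log D$, rounded to three decimals.

| | $s=0.10$ | $s=0.25$ | $s=0.50$ |
|---|---|---|---|
| $H=2$ (exact) | 0.610 | 0.410 | 0.216 |
| $H=5$ | 0.720, 0.720 | 0.564, 0.567 | 0.386, 0.410 |
| $H=10$ | 0.770, 0.770 | 0.641, 0.642 | 0.499, 0.506 |

## 6. Discussion

The dimension of a regression and its central subspace have different sample size requirements. In the cases covered by Corollary 2, an estimate of the characteristic polynomial of Ye and Yang's matrix suffices to attain the limit for the dimension. Higher inverse moments bring no improvement in the worst case.

Three questions are left open. The first is the exact exponent for $H\ge3$ with $s$ bounded away from zero. The second is the range $D\gtrsim\sqrt p$. The third is the lower bound for marginally normal predictors. Our upper bound covers them, but our least favorable predictors are normal within slices. The results are asymptotic, and we make no claim about performance for small $d$.

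## Appendix

Constants $C$ may change from line to line, but do not depend on $n$ or on the regression. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm. For measures, $\|\cdot\|$ is total variation.

### Proof of Lemma 1

Let $G_h=\mathrm E(\mathbf{uu}'|\tilde y=h)-I$, so that $\|G_h\|\le1/f_h$. Stack the matrices $\sqrt{f_h}G_h$ into $G$. Then $G'G=\gamma'M_{\mathbf{zz}'|y}\gamma$. Since $M_{\rm SIR}$ has rank at most $g$, at least $d-g$ singular values of $G$ are at least $\sqrt\lambda$.

Put $C_h=N_h^{-1}\sum_{\tilde y_i=h}\mathbf u_i\mathbf u_i'$ and $\bar C=\sum\hat f_hC_h$. The moment condition gives $|C_h-I-G_h|=O_P(d/\sqrt n)$. Hence the stack of the matrices $\hat f_h^{1/2}(\bar C^{-1/2}C_h\bar C^{-1/2}-I)$ is $G+E$, with $\kappa|E|^2=O_P(d^2/p)=o_P(1)$.

Centering changes $C_h$ by rank one and $\bar C$ by rank at most $H$. Up to a common orthogonal conjugation, $\tilde\Sigma_h$ therefore differs from $\bar C^{-1/2}C_h\bar C^{-1/2}$ by rank at most $2H+1$. Only $o_P(1/s)$ singular values of $\sqrt\kappa E$ exceed $\eta\sqrt s/4$. Since $\kappa\lambda/s\to1$, Weyl's inequalities finish the proof. ∎

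### Proof of Proposition 1

We use two published results.

**(F1)** Let $Q$ project onto the column span of an $N\times p$ standard normal matrix $W$, with $p/N\to c_0\in(0,1)$. Let $P_1,\dots,P_H$ be complementary coordinate projections whose normalized ranks tend to $f_h>0$. Then the norm of any polynomial in $Q,P_1,\dots,P_H$ converges in probability to its norm in the reduced free product of $(\mathbb C^2,(c_0,1-c_0))$ and $(\mathbb C^H,(f_h))$.

This follows from the strong asymptotic freeness of GOE and deterministic matrices (Fan, Sun and Wang, 2021, Section 4.2). Indeed, $W$ is a block of a GOE matrix, and $Q$ is a continuous function of $WW'/N$, whose nonzero spectrum stays away from zero.

**(F2)** In that free product, a linear combination $x$ of alternating words of length $l$ in centered elements satisfies $\|x\|\le C(2l+1)\|x\|_2$. The constant depends only on the two factors (Dykema, Haagerup and Rørdam, 1997, Section 3).

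Condition on the slice labels and on the $\mathbf u_i$. It suffices to prove tightness along any sequence of such values with $\hat f_h\to f_h$ and $c\to c_0\in[0,1/2]$. By affine invariance and rotations within slices, we may write
$$S_h=Z_h'Z_h,\qquad Z_h=\begin{pmatrix}U_h&V_h\\0&W_h\end{pmatrix},\qquad U_h'U_h=N_h\tilde\Sigma_h .$$
Here $U_h$ is a fixed $d\times d$ matrix, and $V_h,W_h$ have independent standard normal entries. Let $U,V,W$ be the stacks over $h$, so that $U'U=NI$.

Choose a closed sector
$$\mathcal Z'=\{|\zeta|\le r_0,\ \eta_0\le\arg\zeta\le\pi/2-\eta_0\},\qquad r_0^2\sqrt g<1,\quad\eta_0>0,$$
including the origin and containing $\mathcal Z$ in its interior. Each $A_h$ is $\zeta$ times a real symmetric matrix. So on $\mathcal Z'$,
$$\|(I+A_h)^{-1}\|\le C,\qquad\|A_h\|+\|T_h\|\le C\sqrt c .$$

The map $Y\mapsto\sum_aB_aYB_a$ sends $\mathrm{diag}(y_0,y_1I)$ to $\mathrm{diag}(gy_1,y_0I)$. Write $B_w$ for the product along a word $w$. Using $\operatorname{tr}(\sum B_a\otimes B_a)^l=\sum_{|w|=l}(\operatorname{tr}B_w)^2$, we get
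$$\sum_{|w|=l}|B_w|^2\le Cg^{l/2},\qquad\Big\|\sum_aB_a\otimes B_a\Big\|\le\sqrt g . \tag{3}$$

**Step 1: the noise matrix is invertible.** Put $\Lambda=p^{-1}\sum_hT_h\otimes W_h'W_h$. We claim that, for some $C$, the event
$$\mathcal G=\Big\{\|W\|\le3\sqrt N,\ \sup_{\mathcal Z'}\|\Lambda^{-1}\|\le C\Big\}$$
has probability tending to one.

Suppose that $c_0=0$. Then $W_h'W_h=N_hI+\sqrt{pN}\,\Xi_h$, where $\|\Xi_h\|\le C$ with probability tending to one. Let $\Xi$ be the stack over $a$ of $\sum_h\varphi_{ha}\Xi_h$, and put $\xi=\zeta^2$. The expansion $T_h=cI-A_h+A_h^2+O(c^{3/2})$ gives
$$\Lambda=\begin{pmatrix}(1+g\xi)I&-\zeta\Xi'\\-\zeta\Xi&(1+\xi)I\end{pmatrix}+O(\sqrt c).$$
The number $|1+\xi|$ is bounded below. The Schur complement of the lower block is the normal matrix
$$\frac\xi{1+\xi}\big[(\xi^{-1}+g\xi+1+g)I-\Xi'\Xi\big].$$
Its inverse is bounded, because $|\xi|\,|\operatorname{Im}(\xi^{-1}+g\xi)|=(1-g|\xi|^2)\sin\arg\xi$ is bounded below. The claim follows in this case.

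Suppose that $c_0>0$. Let $Q$ project onto the columns of $W$, and put $J=I\otimes(Q/c-I)$ and $\mathbf A=\sum A_h\otimes P_h$. In the free limit, the entries of $(\mathbf AJ)^l$ are combinations of orthogonal alternating words. The contrasts are orthonormal and $Q/c-I$ has variance $\lim\kappa$. So the squared 2-norms of the entries sum to $|\zeta|^{2l}\sum_{|w|=l}|B_w|^2$.

By (F1), (F2) and (3), the norm of $(\mathbf AJ)^l$ is at most $Cl(r_0^2\sqrt g)^{l/2}+o_P(1)$. This is uniform in $\zeta$, since $\mathbf A$ is proportional to $\zeta$. Fixing a large $l$ shows that $(I-\mathbf AJ)^{-1}$ is bounded with probability tending to one.

Put $\mathbf B=(I+\mathbf A)^{-1}\mathbf A/c$. Then
$$I-\mathbf B(I\otimes Q)=(I+\mathbf A)^{-1}(I-\mathbf AJ),\qquad I-\mathbf B=c^{-1}\sum_hT_h\otimes P_h .$$
The first matrix is block triangular relative to $I\otimes Q$. Hence the compression of the second to the range of $I\otimes Q$ has bounded inverse. Since $(W'W/N)^{-1}$ is bounded with probability tending to one, the claim follows again.

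**Step 2: the partial trace of $\Lambda^{-1}$.** For a small constant $a_0$, let
$$\vartheta(W)=\Big(1-\frac{\mathrm{dist}(W,\mathcal G)}{a_0\sqrt p}\Big)_+,$$
with distance in the Frobenius norm. On the support of $\vartheta$, the map $W\mapsto\Lambda$ is $Cp^{-1/2}$-Lipschitz, so $\Lambda^{-1}$ remains bounded there. Define the $H\times H$ matrices
$$Y_0=\frac1p(\mathrm{id}\otimes\operatorname{tr})\Lambda^{-1},\qquad Y_h=\frac{(\mathrm{id}\otimes\operatorname{tr})[\Lambda^{-1}(I\otimes W_h'W_h)]}{(N_h-d)p},$$
and write $\bar Y=\mathrm E(\vartheta Y)/\mathrm E\vartheta$.

On the support of $\vartheta$ these matrices are bounded, and $Y_0$ is $C/p$-Lipschitz. Lipschitz extension and the Gaussian Poincaré inequality give
$$\mathrm E\,\vartheta|Y_0-\bar Y_0|^2\le C/p^2. \tag{4}$$

Let $w$ be a row of $W_h$. The derivative of $\Lambda^{-1}$ in its $j$th coordinate is
$$-p^{-1}\Lambda^{-1}[T_h\otimes(e_jw'+we_j')]\Lambda^{-1}.$$
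Apply Gaussian integration by parts to the left factor $w$ in each quadratic form making up $Y_h$. Differentiating the right factor gives $Y_0$. The term $e_jw'$ gives $-Y_0T_hY_h$. The term $we_j'$ is $O(\sqrt c\,|W|^2/(Np^2))=O(\sqrt c/p)$. The derivative of $\vartheta$ contributes $O(p^{-1/2}|W|/(Np))$, which is smaller. Together with (4), this yields
$$(I+\bar Y_0T_h)\bar Y_h=\bar Y_0+O(\sqrt c/p).$$
Therefore $(I+\bar Y_0T_h)(I-\bar Y_hT_h)=I+O(c/p)$, and $I+\bar Y_0T_h$ has bounded inverse.

The partial trace of $\Lambda^{-1}\Lambda=I$ reads $\sum_h(N_h-d)Y_hT_h=(p-d)I$. Consequently,
$$\sum_h\hat f_h(I+\bar Y_0T_h)^{-1}=(1-c)I+O(c(d+1)/p). \tag{5}$$
Write $\bar Y_0=(I+\Delta)/(1-c)$. Then
$$(I+\bar Y_0T_h)^{-1}=(1-c)[(I+A_h)^{-1}+\Delta T_h]^{-1},\qquad T_h(I+A_h)=cI-(1-c)A_h .$$
For small $\Delta$, expand (5), use $\sum\hat f_hA_h=0$, and divide by $c$. The result is
$$\Delta-\zeta^2\sum_aB_a\Delta B_a=O\big(|\Delta|^2+(d+1)/p\big).$$
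By (3), the linear map on the left has bounded inverse. At $\zeta=0$, equation (5) gives $\Delta=O((d+1)/p)$ directly. Since $\Delta$ is continuous along rays from the origin, it follows that
$$\bar Y_0=(1-c)^{-1}I+O((d+1)/p)\quad\text{on }\mathcal Z'. \tag{6}$$

**Step 3: the contribution of $\mathbf u$.** Now let $\mathbf T$ and $\mathbf A$ act as $T_h$ and $A_h$ on the $d$ rows of $U_h$. Put
$$\Omega=p^{-1}(I\otimes V)\Lambda^{-1}(I\otimes V)',\qquad E=\Omega-(1-c)^{-1}I .$$
Given $W\in\mathcal G$, the matrix $\Omega$ has mean $Y_0\otimes I$. For a fixed matrix $K$, the Gaussian quadratic form $\operatorname{tr}K\Omega$ has variance at most $C|K|^2/p$. By (4) and (6), if $\|K\|\le C$,
$$\mathrm E\,1_{\mathcal G}|E|^2\le Cd^2/p,\qquad\mathrm E\,1_{\mathcal G}|\operatorname{tr}KE|\le C\big(\sqrt{d/p}+d^2/p\big).$$
If $K$ is holomorphic in $\zeta$, the mean value inequality upgrades these bounds to
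$$\sup_{\mathcal Z}\big(|E|+|\operatorname{tr}KE|\big)=o_P(1). \tag{7}$$

A Schur complement and the Woodbury identity give
$$\det\Big(p^{-1}\sum_hT_h\otimes S_h\Big)=\det\Lambda\cdot\det(I+\mathbf T\Omega)\cdot\det\Big(p^{-1}(I\otimes U)'(I+\mathbf T\Omega)^{-1}\mathbf T(I\otimes U)\Big). \tag{8}$$
Set $\mathbf T_1=(1-c)[cI-(1-c)\mathbf A]$. Then
$$I+\mathbf T\Omega=(1-c)^{-1}(I+\mathbf A)^{-1}(I+\mathbf T_1E),\qquad(I+\mathbf T\Omega)^{-1}\mathbf T=(I+\mathbf T_1E)^{-1}\mathbf T_1,$$
$$p^{-1}(I\otimes U)'\mathbf T_1(I\otimes U)=(1-c)\Big(I-\zeta\sum_aB_a\otimes X_a\Big).$$
The last matrix has bounded inverse however large the $X_a$ are, because $\sum B_a\otimes X_a$ is real symmetric. Also $\|\mathbf T_1\|^2\|U\|^2\le Cp$.

Replacing $E$ by zero therefore changes the log modulus of each of the last two factors in (8) by $\operatorname{Re}\operatorname{tr}KE+O(|E|^2)$, with $K$ nonrandom, bounded and holomorphic. By (7), this is $o_P(1)$ uniformly on $\mathcal Z$.

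On $\mathcal G$, the function $\log|\det\Lambda|$ is $C$-Lipschitz in $W$, by Mirsky's inequality for singular values. Its deviation from its conditional mean given $\mathcal G$ thus has bounded second moment. That deviation is harmonic in $\zeta$, so its supremum on $\mathcal Z$ is $O_P(1)$. Finally, $\det S$ is $N^d$ times a Wishart determinant of order $p-d$ with $N-d$ degrees of freedom, whose logarithm has bounded variance.

Using (2), we conclude that, uniformly on $\mathcal Z$,
$$\ell(\zeta)=\log|\det(I-\zeta^2\tilde M)|+\ell^{(d)}(\zeta)+O_P(1),$$
where $\ell^{(d)}$ depends only on $p$, $d$ and the slice sizes.

The argument did not use the minimality of $\gamma$. Apply it to standard normal predictors independent of $y$, with any $d$ coordinates in the role of $\mathbf u$. There $\operatorname{tr}\tilde M=O_P(d^2/p)=o_P(1)$. Hence $\ell_0-\ell^{(d)}$ is bounded on $\mathcal Z$. ∎

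### Proof of Lemma 2

The harmonic measure of the whole unit circle in the slit disc is
$$\omega_1(w)=\frac4\pi\operatorname{Re}\arctan\sqrt{\frac{\mu-w}{1-\mu w}}, \tag{9}$$
as its boundary values show. Thus $\omega_1(0)=\beta(\mu)$, and $\omega\le\omega_1\le\beta(\mu)$ on $[0,\mu]$.

The Poisson kernel of the full disc gives $\omega_1-\omega\le2\eta$ for $|w|\le1/2$. If $\mu<1/2$, the maximum principle in the slit disc of radius $1/2$ gives
$$\beta(\mu)-\omega(0)\le2\eta\beta(2\mu)\le4\eta\beta(\mu).$$
For $\mu\ge1/2$ the final bound holds because $\beta(\mu)\ge1/2$. By concavity,
$$\omega(0)\ge(1-4\eta)(1-\eta)^2\beta(s/\sqrt g)\ge b .$$

By reflection, $\chi$ has purely imaginary boundary values on each side of the open slit. They are opposite, because $\chi(\bar w)=\overline{\chi(w)}$. So $\cosh L\chi$ extends holomorphically across the slit, and by boundedness across its tip. Also $|\cosh L\chi|\le\cosh L\omega$. Hence $\psi$ is holomorphic in the disc, $\psi(0)=1$, and:

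- $|\psi|\le Ce^{(1-b)L}$ everywhere;
- $|\psi(w)|\le2|1-w|e^{-bL}$ on the slit and on the circle outside $\Gamma$;
- $0\le\psi\le2e^{(\beta(s_0)-b)L}$ on $[0,\mu]$, where $\chi$ is real.

Put $t=(1-\eta)m/\sqrt g$. On the unit circle, $|1-w|\le4|w-t|$. Completing $\Gamma$ to the circle and applying Cauchy's formula gives
$$\Phi_L(m)=1-\psi(t)1_{\{t<1\}}+O(e^{-bL})$$
for $t\ne1$, and by continuity at $t=1$. This proves the inequalities.

To obtain $\nu_L$, put $\xi=(1-\eta)/(\sqrt g\,w)$. For a small fixed radius $r_1$, Schwarz's formula gives
$$\frac1w-\frac1{w-t}=\frac\xi w\,\partial_\xi\log(1-\xi m)=\frac\xi{\pi r_1w}\int_0^{2\pi}\log|1-(\xi+r_1e^{i\theta})m|\,e^{-i\theta}d\theta .$$
For $w\in\Gamma$, these circles lie in a fixed compact subset of $\{|\xi|<g^{-1/2}\}\setminus\mathbb R$. Substitution represents $\Phi_L$ by a measure of total variation at most $C\sup|\psi|$. Since $\Phi_L$ is real, we may take the real part of this measure. Reflect it into the upper half plane and take square roots to obtain $\nu_L$. ∎

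### Proof of Theorem 1 and Corollary 1

By Proposition 1 and Lemma 2, on one event of probability at least $1-\alpha/2$,
$$|\hat d_L-\operatorname{tr}\Phi_L(\tilde M)|\le Ce^{(1-b)L}\quad\text{for all }L\ge1 .$$
The upper bound on $\Phi_L$ gives (a). Lemma 1 gives
$$|\operatorname{tr}\Phi_L(\tilde M)-d|\le Ce^{-bL}\big(d+s^{-1}e^{\beta(s_0)L}\big).$$
For $L\ge s^{-1/2}$ we have $s^{-1}e^{\beta(s_0)L}\le L^2e^{\beta(s_0)L}\le Ce^L$, which proves (b). For (c), take $L=\log D$ if $s\log^2D\ge1$. Otherwise $D^{-b}\ge e^{-4/\pi}$, and the trivial bound $\mathcal R_n\le D$ suffices.

Under the hypotheses of Corollary 1, part (b) gives $\hat d_j=d+o(d+e^j)$ uniformly over $e^j\ge d/6$. So $|\hat d_j|\le e^j$ whenever $e^j\ge2d$, and this inequality fails for an integer $j$ with $d/6\le e^j\le d/2$. Hence $e^{\hat L}\asymp d$, and (b) applies at $\hat L$. ∎

### A Comparison Lemma for One Block

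From here on, the contrasts $\varphi_h$ are taken relative to $(f_h)$, and $\hat f_h=n_h/n$.

For tuples $X,\check X$ of real symmetric matrices, put $\rho(X)=\|\sum X_a\otimes X_a\|$. Apply the Cauchy–Schwarz inequality to
$$\operatorname{tr}\Big(\sum_aX_a\otimes\check X_a\Big)^l=\sum_{|w|=l}\operatorname{tr}X_w\operatorname{tr}\check X_w$$
and let $l\to\infty$ through even values. This gives Haagerup's inequality
$$\Big\|\sum_aX_a\otimes\check X_a\Big\|^2\le\rho(X)\rho(\check X). \tag{10}$$
On $\{\rho<1\}$, the kernel
$$\mathcal K(X,\check X)=\det\Big(I-\sum_aX_a\otimes\check X_a\Big)^{-1/2}=\exp\sum_{l\ge1}\frac1{2l}\sum_{|w|=l}\operatorname{tr}X_w\operatorname{tr}\check X_w \tag{11}$$
is therefore smooth and positive definite.

A *block* with parameter $X=(X_1,\dots,X_g)$ of order $r$ is a group of $r$ predictors whose law given $y=h$ is $N(0,I+G_h)$, where
$$G_h=\sqrt{\frac p{n-p}}\sum_a\varphi_{ha}X_a .$$
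Since $|\varphi_h|^2=1/f_h-1\le(n-p)/p$, inequality (10) gives $\|G_h\|^2\le\rho(X)$. So the block exists when $\rho(X)<1$. It is standardized, and its candidate matrix is $\frac p{n-p}\sum X_a^2$.

**Lemma 3.** *Fix $r$ and $\rho_0<1$, and let $p-D\le q\le p$. Consider an $n\times q$ data matrix formed by one block and $q-r$ independent standard normal predictors. Let $P_X$ be the joint law of the labels and the column span $\mathcal V$. For every signed measure $\Pi$ on $\{\rho\le\rho_0\}$ with $\|\Pi\|\le2$,*
$$\Big\|\int P_X\,d\Pi\Big\|\le C\Big(\iint\mathcal K\,d\Pi\,d\Pi\Big)^{1/2}+Cp^{-1/2}.$$

**Proof.** *Conditioning.* Let $U$ be the $n\times r$ data of the block, and put $F=U(U'U)^{-1/2}$. Let $F_h$ be its rows in slice $h$, and define
$$F_h'F_h=\hat f_h\hat\Sigma_h,\qquad\hat X_h=\sqrt{\hat f_h(n-q)/q}\;(\hat\Sigma_h-I).$$
The $H$-tuple $X_h^\circ=\sqrt{f_h}\sum_a\varphi_{ha}X_a$ has the same $\rho$ and the same kernel as $X$.

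Fix $\rho_1\in(\rho_0,1)$. Sample moments have errors of order $n^{-1/2}$, and $D/p=o(p^{-1/2})$. So, outside an event of probability $O(1/p)$, we have $\hat f_h\ge f_h/2$ and $\rho(\hat X)\le\rho_1$. The mean of $|\hat X-X^\circ|$ outside that event is $O(p^{-1/2})$. The feature map of the smooth kernel $\mathcal K$ is Lipschitz on the compact set $\{\rho\le\rho_1\}$.

It therefore suffices to prove the inequality given the labels, for the conditional laws of $\mathcal V$ given $\hat X$. Under this conditioning, the $F_h$ are independent uniform frames multiplied by $(\hat f_h\hat\Sigma_h)^{1/2}$.

*An overlap integral.* Take independent frames $F,\check F$ with parameters $\hat X,\check X$. Then
$$\Theta=F'\check F=\mathcal S(O):=\sum_h\hat f_h\hat\Sigma_h^{1/2}O_h\check\Sigma_h^{1/2},$$
where the $O_h$ are independent $r\times r$ corners of Haar orthogonal matrices. The density of $O_h$ is proportional to $\det(I-O_hO_h')^{(n_h-2r-1)/2}$ on $\|O_h\|<1$, with normalizing factor of order $n^{r^2/2}$ (Eaton, 1989, Chapter 7). We claim that
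$$\mathrm E\det(I-\Theta\Theta')^{-(n-q)/2}=c_n\big[\mathcal K(\hat X,\check X)+O(1/p)\big], \tag{12}$$
where $c_n\le C(n/p)^{r^2/2}$ does not depend on $\hat X$ or $\check X$.

Put $\Psi(O)=\sum_{l\ge2}\operatorname{tr}(OO')^l/l$. Up to the normalizing factors, the left side of (12) is $\int e^{-(\mathcal Q+\mathcal E)/2}dO$, where
$$\mathcal Q=\sum_h(n_h-2r-1)|O_h|^2-(n-q)|\Theta|^2,$$
$$\mathcal E=\sum_h(n_h-2r-1)\Psi(O_h)-(n-q)\Psi(\Theta),$$
and $\mathcal E=\infty$ outside the domain.

Give the tuples $O$ the squared norm $\sum\hat f_h|O_h|^2$. Then
$$\mathcal S\mathcal S^*=I+\frac q{n-q}\sum_h\hat X_h\otimes\check X_h .$$
Apart from a perturbation of norm $O(1)$, the form $\mathcal Q$ thus has eigenvalue $n$ on $\ker\mathcal S$ and the eigenvalues of $q(I-\sum\hat X_h\otimes\check X_h)$ on the complement. Its Gaussian integral gives the right side of (12). Under that Gaussian weight, $\mathcal Q$ is chi-squared with $Hr^2$ degrees of freedom. So it remains to show that
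$$0\le\min(\mathcal E,1)\le C\mathcal Q^2/p. \tag{13}$$

Since $\sum\hat f_h\hat\Sigma_h=\sum\hat f_h\check\Sigma_h=I$, we have $\|\mathcal S(O)\|\le\max_h\|O_h\|$. Riesz–Thorin interpolation for Schatten norms (Pisier and Xu, 2003) between this bound and the Hilbert space bound gives
$$\operatorname{tr}(\Theta\Theta')^l\le\|\mathcal S\|^2\sum_h\hat f_h\operatorname{tr}(O_hO_h')^l .$$
By (10), $(n-q)\|\mathcal S\|^2\le n-q(1-\rho_1)$. Hence $\mathcal E\ge0$ for large $n$.

For the other inequality, put $\bar O=\sum\hat f_hO_h$. Both tuples satisfy
$$\hat\Sigma_h^{1/2}=I+O(\sqrt{p/n}),\qquad\sum_h\hat f_h\hat\Sigma_h^{1/2}=I+O(p/n).$$
Decomposing $O$ along $\ker\mathcal S$ and the range of $\mathcal S^*$ now gives
$$|O_h|^2\le C\mathcal Q/p,\qquad|O_h-\bar O|^2\le C\mathcal Q/n,\qquad|\Theta-\bar O|\le C(p/n)\sqrt{\mathcal Q/p}.$$
If all $\|O_h\|\le1/2$, Taylor's formula shows that both $\sum\hat f_h\Psi(O_h)$ and $\Psi(\Theta)$ equal $\Psi(\bar O)+O(\mathcal Q^2/(np))$. Therefore
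$$\mathcal E\le q\Psi(\bar O)+C\mathcal Q^2/p\le C\mathcal Q^2/p .$$
Otherwise $\mathcal Q\ge p/C$, and (13) is trivial. This proves (12).

*From overlaps to total variation.* We use the representation of a planted subspace by a negatively spiked Wishart model (Bandeira, Kunisky and Wein, 2020). Let $Z$ have $n-q$ independent rows with law $N_n(0,I-tFF')$. For $t<1$, the likelihood ratios for $F$ and $\check F$ relative to the standard normal law have inner product $\det(I-t^2\Theta\Theta')^{-(n-q)/2}$.

The $L^2$ norm of a density is lower semicontinuous under weak convergence. Letting $t\uparrow1$ and using (12), the signed mixture at $t=1$ has a density of squared norm at most $c_n(\iint\mathcal K\,d\Pi\,d\Pi+C/p)$.

At $t=1$, $\ker Z$ has the law of $\mathcal V$. The matrix $ZZ'$ is independent of $(F,\ker Z)$ and is Wishart with $n-r$ degrees of freedom. Under the reference law it is Wishart with $n$ degrees of freedom, again independent of $\ker Z$. The squared norm of the ratio of these two Wishart densities is
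$$\prod_{j=q+1}^n\frac{\Gamma(j/2)\,\Gamma(j/2-r)}{\Gamma((j-r)/2)^2}\ge\exp\sum_{j=q+1}^n\frac{r^2}{2j}\ge C^{-1}(n/p)^{r^2/2},$$
where $\Gamma$ is the gamma function and we used $(\log\Gamma)''(x)\ge1/x$. Dividing by this factor cancels $c_n$. So the signed mixture of the laws of $\mathcal V$ has squared $L^2$ norm at most $C(\iint\mathcal K\,d\Pi\,d\Pi+1/p)$ relative to the uniform law. Total variation is bounded by the $L^2$ norm. ∎

### Proof of Theorem 2

**Step 1: three families of blocks.** Each family $X(t)$ is affine in $t$. We write $m=t^2$.

The first has order one, with $X(t)=(t,0,\dots,0)$. Its radius is $R_0=1$.

For $g\ge2$ and $j\in\{1,2\}$, take a rooted tree of depth $j$. The root has $g$ children, and every other internal vertex has $g-1$. Attach $g-1$ loops to each leaf. Color the edges and loops so that each of the $g$ colors occurs once at every vertex. Give the edges at the root weight $t/\sqrt g$, and all other edges and loops weight $\sqrt{s/(g-1)}$.

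Let $X_a(t)$ be the weighted adjacency matrix of color $a$. Then $\sum X_a^2$ is diagonal. For real $t$, its entry is $m$ at the root and at least $s$ elsewhere.

For complex $t$, the map $Y\mapsto\sum X_aYX_a^*$ preserves diagonal matrices that are constant on levels. On them it acts, for $j=1$ and $j=2$ respectively, by
$$\begin{pmatrix}0&|m|\\|m|/g&s\end{pmatrix},\qquad\begin{pmatrix}0&|m|&0\\|m|/g&0&s\\0&s/(g-1)&s\end{pmatrix}.$$
A nonnegative matrix has spectral radius below one when the leading principal minors of the identity minus that matrix are positive. Here this condition is $|m|^2<R_j^2:=g(1-a_j)$.

Use the family with the largest radius, which is $R(s)$, and let $r$ be its order. Put $R=(1-\eta)R(s)$, where $\eta>0$ is so small that $1-\eta>s_0$ and $(1-\eta)^{-1}\le1+\delta$. By compactness in $(m,s)$, there is $\rho_0<1$ such that, for all complex $|m|\le R$,
$$\sum_{|w|=l}|\operatorname{tr}X_w(t)|^2\le r\sum_{|w|=l}|X_w(t)|^2\le C\rho_0^l .$$
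Thus $\rho(X(t))\le\rho_0$ for real $t$. Give $t=\pm\sqrt m$ a random sign. By (11), the kernel averaged over the signs is holomorphic in $(m,\check m)$ and uniformly bounded on the closed bidisc of radius $R$.

**Step 2: two priors.** Put $\mu=s/R$ and $\beta=\beta(\mu)$. Then $\beta$ is bounded away from one, and $\beta\le(1+\delta)\beta(s/R(s))$. Let $\tau\in(0,1)$. By (9) and the two-constants theorem (Ransford, 1995, Section 4.3), every $F$ in the disc algebra satisfies
$$\tau^\beta|F(0)|\le\Big(\sup_{[\mu,1]}|F|\Big)^{1-\beta}(\tau\|F\|_\infty)^\beta\le\max\Big\{\sup_{[\mu,1]}|F|,\ \tau\|F\|_\infty\Big\}.$$
The Hahn–Banach and Riesz theorems give a measure $\sigma$ on $[\mu,1]$ with $\|\sigma\|\le1$ and
$$\Big|\tau^\beta F(0)-\int F\,d\sigma\Big|\le\tau\|F\|_\infty .$$
Applying this also to $\overline{F(\bar w)}$ shows that $\sigma$ may be taken real. Its total mass $\epsilon$ satisfies $|\epsilon-\tau^\beta|\le\tau$. Define the probability measures
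$$\Pi_1=\sigma_++(1-\|\sigma_+\|)\delta_1,\qquad\Pi_0=\sigma_-+\epsilon\delta_0+(1-\|\sigma_+\|)\delta_1,$$
where $\delta_w$ is a point mass. Then $|\int F\,d(\Pi_1-\Pi_0)|\le2\tau\|F\|_\infty$.

Use these as priors for $m/R$. Applying the last bound in each variable of the kernel, Lemma 3 shows that the two one-block mixtures differ by at most $C(\tau+p^{-1/2})$ in total variation.

**Step 3: many blocks.** Draw $k=\lfloor D/r\rfloor$ blocks independently from one prior. Let them be conditionally independent given $y$, and complete them with standard normal predictors.

The log odds between slices are quadratic forms in $\mathbf z$. So the orthogonal complement of the CDRS consists of the vectors $v$ for which $(I+G_h)^{-1}v$ does not depend on $h$. Since $\sum f_hG_h=0$, this is the common kernel of the $G_h$. The only immaterial coordinates within blocks are therefore the roots with $m=0$, where a block of order one is its own root. Every other block has $m\ge s$. Since $I+G_h\le2I$, the moment condition holds. Thus all these regressions belong to $\mathcal P(D,\lambda)$.

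An affine invariant estimator is a function of the labels and of the span of all $p$ data columns. Change the prior one block at a time. At each step, the full span arises from the one-block span, with $q=p-r(k-1)$, by adjoining columns that are independent of it given the labels. The two full mixtures therefore differ by at most $Ck(\tau+p^{-1/2})$. Take $\tau=c_2/D$ with $c_2$ small. Since $D=o(\sqrt p)$, this is eventually below $1/4$.

Under $\Pi_1$ we have $d=rk$. Under $\Pi_0$, the difference $rk-d$ is binomial with mean $k\epsilon\ge C^{-1}D^{1-\beta}\to\infty$, so it exceeds $k\epsilon/2$ with probability tending to one. An estimator with error at most $k\epsilon/5$ with probability $3/4$ would separate the mixtures by $1/2-o(1)$. This is impossible, so $\mathcal R_n\ge k\epsilon/5$.

**Step 4: arbitrary estimators.** Rotate the predictors by a uniform orthogonal matrix. When changing one block, reveal the frames of all the others. What remains is one block on a uniform frame in $\mathbb R^q$. Given the labels, the likelihood ratios relative to standard normal data have inner product
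$$\mathrm E\prod_h\det(I-G_h\Theta\check G_h\Theta')^{-n_h/2},$$
where $\Theta$ is an $r\times r$ corner of a Haar orthogonal matrix of order $q$.

Suppose that $\rho_0p/n$ is sufficiently small and that $\rho_0n/(n-p)$ stays below a constant less than one. Including the density of $\Theta$, the integrand is proportional to $e^{-(\mathcal Q+\mathcal E)/2}$, with
$$\mathcal Q=(q-2r-1)|\Theta|^2-\sum_hn_h\operatorname{tr}(G_h\Theta\check G_h\Theta'),$$
$$\mathcal E=(q-2r-1)\Psi(\Theta)+O(\rho_0^2p^2|\Theta|^4/n).$$
Since $\Psi(\Theta)\ge|\Theta|^4/(2r)$, inequality (13) holds again. The inner product is therefore a bounded common factor times $\mathcal K+O(1/p)$, evaluated at the tuples $\sqrt{n_h/q}\,G_h$. Hence Lemma 3 holds for the full data, with $X$ replaced in the kernel by $\sqrt{n/(n-p)}\,X$.

If $p/n\to0$, both suppositions hold and the new kernel is still bounded on the bidisc. Steps 2 and 3 then apply unchanged. In general, use the family of order one and take $R=\rho_0$ to be a small constant. For $s\le R/2$ this gives $\mathcal R_n^*\ge C^{-1}D^{1-\beta(s/R)}$, and $\beta(s/R)\le(4/\pi)\sqrt{s/R}$. ∎

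### Proof of Corollary 2

Part (a) follows from Theorem 1(c) and the last assertion of Theorem 2, since $\beta(\mu)\asymp\sqrt\mu$.

For (b), note that
$$\frac s{\sqrt g}=\frac{n-p}{n_*}\Big(\frac{\pi\log(1/\varepsilon)}{4\log D}\Big)^2 .$$
Use the monotonicity of $\beta$, together with $\beta(\mu)\sim(4/\pi)\sqrt\mu$ and $R(s)\to\sqrt g$ at zero. For small $\delta$, the two theorems give $\mathcal R_n\le C\varepsilon^{1+\delta'}D$ in the first case and $\mathcal R_n\ge c_1\varepsilon^{1-\delta'}D$ in the second, for some $\delta'>0$.

In (c) we have $R(s)=\sqrt g=1$, and $\delta$ is arbitrary. ∎

### Proof of Proposition 2

We use the second moment argument for reconstruction of Banks et al. (2018). The regression consists of $D$ blocks of order one, each with $\rho=s$.

Let $w$ be the centered vector of values $\hat\theta'\mathbf x_i$, normalized to unit length. By equivariance, $ww'$ is a function of the labels and the full column span. Let $F$ be the normalized data column of one block, and define $\mathcal V$ and $\hat X$ as in Lemma 3. The other blocks are independent of these given the labels. Therefore
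$$\mathrm E(w'F)^2\le\mathrm E\big|\mathrm E(FF'\mid\text{labels},\hat X,\mathcal V)\big| .$$
Repeat the last part of the proof of Lemma 3 with the matrix-valued mixture weighted by $FF'$. This inserts the factor $\Theta^2\le C\mathcal Q/p$ in the overlap integral. The right side is thus $O(p^{-1/2})$.

Summing over the $D$ blocks gives $O(D/\sqrt p)=o(1)$. The centered and uncentered sample second moment matrices of $\mathbf u$ tend to $I$ in operator norm. So the squared multiple correlation is at most $1+o_P(1)$ times the sum of the $(w'F)^2$, and it tends to zero in probability. ∎

## References

Bandeira, A. S., Kunisky, D., Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

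Cook, R. D., Forzani, L. (2009). Likelihood-based sufficient dimension reduction. *J. Amer. Statist. Assoc.* 104.

Cook, R. D., Weisberg, S. (1991). Discussion of Li (1991). *J. Amer. Statist. Assoc.* 86.

Defilippis, L., Dandi, Y., Mergny, P., Krzakala, F., Loureiro, B. (2025). Optimal spectral transitions in high-dimensional multi-index models. Preprint.

Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* 45.

Dykema, K., Haagerup, U., Rørdam, M. (1997). The stable rank of some free product C\*-algebras. *Duke Math. J.* 90.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Fan, Z., Sun, Y., Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.* 49. arXiv:1903.09592.

Huang, D., Tian, S., Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

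Johnstone, I. M., Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* 48.

Jung, J. H., Chung, H. W., Lee, J. O. (2023). Detection problems in the spiked matrix models. Preprint.

Kong, W., Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Krzakala, F., Mergny, P., Piccolo, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

Mondelli, M., Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19.

Onatski, A., Moreira, M. J., Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42.

Pisier, G., Xu, Q. (2003). Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 2. North-Holland.

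Polyanskiy, Y., Suresh, A. T., Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saade, A., Krzakala, F., Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.

Valiant, G., Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Ye, Z., Yang, J. (2008). Sliced inverse moment regression using weighted chi-squared tests for dimension reduction. arXiv:0804.1143.
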